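\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{property}[theorem]{Property}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\avg}{avg}

\title{The Price of Summarizing:\\ Sharp Error Rates for Input Approximation\\ in Gaussian Process Regression}
\author{Claude}
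\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian process regression is often applied to spatial data that has been reduced to one location, one average, and one count per region.
Input approximation handles such data by moving each observation to the location that represents its region.
Shikuri (2024) bounded the resulting errors in the log marginal likelihood and the posterior mean, with constants that can be exponential in the sample size.
This study sharpens that theorem and determines when the method is optimal.
For arbitrary data, we prove bounds of optimal order in the covariance error with explicit polynomial constants.
For data generated by the model, including Gaussian, Poisson, and logistic observations, we prove bounds whose constants are independent of the sample size, the inputs, and the length scale.
We also give a lower bound for every method based on summarized data.
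For Mat\'ern covariance functions of any smoothness in any dimension, the two bounds on the posterior Kullback--Leibler divergence match on all grids finer than an explicit resolution.
In the plane with smoothness $\nu>1$, the worst-case divergence for $n$ observations and $m$ cells can tend to zero if and only if $m\gg n^{\max\{2/(\nu+1),\,1/2\}}$.
\end{abstract}

\section{Introduction}

Gaussian process regression infers a spatial field from noisy measurements, counts, or binary outcomes \citep{RW}.
The marginal likelihood is used to compare models, and the posterior distribution supplies predictions and their uncertainty.
Both depend on where each observation was made.

Individual locations are frequently withheld, and the analyst receives only a summary of each group of observations.
\citet{Shikuri} analyzed input approximation, which treats all members of a group as if they had been observed at its representative feature.
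The main theorem of that work bounds the errors of the log marginal likelihood and the posterior mean by $O(\eta)$, where $\eta$ measures the coarseness of the summary.
Its constants contain the reciprocal of the marginal likelihood and can be exponential in the sample size $n$.
The theorem therefore does not tell us how many groups a large dataset requires.
It also leaves open whether $\eta$ is the correct rate and whether another method could use the same summary better.

In this study, we address these questions.
For arbitrary data, Theorem~\ref{thm:fixed} replaces $\eta$ by the covariance error $\beta$ and makes the constants polynomial.
For data generated by the model, our main result, Theorem~\ref{thm:main}, has constants independent of $n$ and of the length scale, and it controls the entire posterior distribution.
Theorem~\ref{thm:lower} is a lower bound for all methods.
Theorem~\ref{thm:matern} combines the two and shows that input approximation is minimax rate-optimal for Mat\'ern covariance functions on sufficiently fine grids.
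If the field is smooth and the inputs spread over cells of width $h$, then $\eta$ is at least of order $h$.
We show that the error of the posterior mean is $o(h)$ and can be as small as $O(h^2)$.

\section{Related Work}

The closest result is the theorem of \citet{Shikuri}.
With a Gaussian likelihood, input approximation also appears as the clustered-data approximation of \citet{Terenin}, whose concern is numerical stability.
\citet{Law} and \citet{Villejo} developed models for aggregated outputs.
\citet{ShiYu} and \citet{BCZ} showed that binned estimators can retain optimal or nearly optimal rates for estimating the regression function.
We study the distance to the complete-data posterior, which can be much smaller than the estimation error.

Stability and discretization bounds for posteriors \citep{Simpson,Sprungk} have constants that depend on the data.
Bounds that track the sample size are known for inducing points \citep{Burt}, low-rank kernels \citep{DDP}, and banded approximations \citep{Kassi}.
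They concern Gaussian likelihoods and methods that read the complete data.
We follow \citet{Burt} and \citet{DDP} in averaging the error over the model, and the latter also used the chain rule for the divergence.
\citet{Huggins} controlled posterior means through a preconditioned difference of scores, an idea related to our upper bound.
We know of no earlier matching upper and lower bounds for posteriors computed from summarized data.

Our proofs use Gaussian interpolation \citep{Price}, the transport argument of \citet{Cordero}, generalized self-concordance \citep{Bach}, norming sets \citep{Jetter}, and the van Trees inequality \citep{GillLevit}.
We apply the last of these to hidden binary variables, in the spirit of \citet{Assouad}.

\section{Preliminaries}

\subsection{Notations}

Let $k$ be a covariance function with $k(x,x)\le\bar k$, and let $\cH$ be its reproducing kernel Hilbert space, with norm $\|\cdot\|$.
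The $L^p$ norm of a random variable is $\|\cdot\|_p$.
The data $(x_i,y_i)_{i=1}^n$ is divided into $m$ groups by assignments $\omega_i\in\{1,\dots,m\}$.
Group $j$ has a representative feature $z_j$ and $n_j\ge1$ members, and $\avg_j$ denotes the average over these members.
The $n\times m$ matrix $\bm W$ has entries $\one\{\omega_i=j\}$.
The positive constants $c$ and $C$ may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

\subsection{Gaussian Process Regression}

Let $f\sim\mathcal{GP}(0,k)$, $f_i\equiv f(x_i)$, and $u_j\equiv f(z_j)$.
The covariance matrices of the vectors $\bm f$ and $\bm u$ are $\bm K_{\rm ff}$, $\bm K_{\rm fu}$, and $\bm K_{\rm uu}$.
The exact and approximate log marginal likelihoods are
\[
\cL\equiv\log\E_f\,p(\bm y\mid\bm f),\qquad
\cE\equiv\log\E_f\,p(\bm y\mid\bm W\bm u).
\]
The exact posterior $\pi$ and the approximate posterior $\tilde\pi$ of the process have densities $e^{-\cL}p(\bm y\mid\bm f)$ and $e^{-\cE}p(\bm y\mid\bm W\bm u)$ with respect to the prior.
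Their mean functions are $\mu$ and $\tilde\mu$.

For invertible Gram matrices, \citet{Shikuri} proved that $\cL-\cE$ and the error of the predictive mean are $O(\eta)$, where
\[
\eta\equiv\inf_{\xi\ge\xi_0}\Bigl(\sqrt{\xi\lambda_1/\kappa}+\sqrt{\xi\lambda_2}+\Pr(\chi_m^2>\xi m)\Bigr).
\]
Here $\xi_0>1$ is a numerical constant and $\kappa^{-1}\equiv\frac mn\|\bm W-\bm K_{\rm fu}\bm K_{\rm uu}^{-1}\|_{\rm op}^2$.
The numbers $\lambda_1$ and $\lambda_2$ are the largest eigenvalues of $\bm K_{\rm uu}$ and $\bm K_{\rm ff}-\bm K_{\rm fu}\bm K_{\rm uu}^{-1}\bm K_{\rm uf}$.
The constants contain $e^{-\cL}\sup_{\bm f}p(\bm y\mid\bm f)$.
That theorem predicts at a test input $x^*$ by applying the kriging weights $\bm K_{*\rm f}\bm K_{\rm ff}^{-1}$ to $\bm W\bm u$, which requires the complete inputs.
The posterior $\tilde\pi$ predicts from $\bm u$ directly, as the algorithm in that paper does.
Theorem~\ref{thm:fixed} covers both predictions.

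\section{Input Approximation}

Define the residuals and their sizes by
\[
r_i\equiv f_i-u_{\omega_i},\qquad \bar r_j\equiv\avg_j r_i,\qquad
\rho_i^2\equiv\Var r_i,\qquad \rho^2\equiv\frac1n\sum_i\rho_i^2 .
\]
Let $\beta$ be the largest of the numbers $|k(x_i,x_{i'})-k(z_{\omega_i},z_{\omega_{i'}})|$ and $|k(x_i,x^*)-k(z_{\omega_i},x^*)|$, where $x^*$ ranges over the test inputs.

\begin{lemma}\label{lem:eta}
We have $\rho\le\eta$ and $\beta\le2\sqrt{\bar k}\max_i\rho_i$.
For the Laplacian covariance function $e^{-|x-x'|}$, we have $\beta\le\max_i\rho_i^2$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:eta}.
\end{proof}

For fixed $n$, it follows that $\beta=O(\eta)$ always and $\beta=O(\eta^2)$ in the Laplacian case.
We first treat arbitrary outputs.

\begin{assumption}\label{ass:loss}
The likelihood is proportional to $\exp(-\sum_iU_i(f_i))$, where each $U_i\ge0$ is twice continuously differentiable with $|U_i'|\le L(1+U_i)$ and $|U_i''|\le L^2(1+U_i)$.
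\end{assumption}

This holds for the Gaussian ($L=1/\sigma$), logistic ($L=1$), Poisson ($L=2+2\max_iy_i$), and Student's $t$ likelihoods.
Log-concavity is not required.

\begin{theorem}\label{thm:fixed}
Suppose that Assumption~\ref{ass:loss} holds.
With $Z$ standard normal, let $R\equiv\sum_i\sup_{s^2\le\bar k}\E U_i(sZ)$ and $\Lambda\equiv L(n+R+3)$.
Then, for every test input $x^*$ and every $i$,
\begin{align*}
|\cL-\cE|&\le\Lambda^2\beta,\\
\max\bigl\{|\mu(x^*)-\tilde\mu(x^*)|,\ |\mu(x_i)-\tilde\mu(z_{\omega_i})|\bigr\}
&\le\Bigl(\Lambda+2\Lambda^2\sqrt{\bar k(R+1)}\Bigr)\beta .
\end{align*}
Conversely, for every even $n\ge4$ and $0<\beta\le2/n$, there is an instance with $\bar k=1$ and $\Lambda=2n+3$ in which $\cL-\cE\ge n^2\beta/16$ and $|\mu(x^*)-\tilde\mu(x^*)|\ge n\beta/4$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:fixed}.
\end{proof}

For the likelihoods above and bounded outputs, $R$ and $\Lambda$ are $O(n)$.
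In the instance of the theorem, the earlier constant $e^{-\cL}\sup_{\bm f}p(\bm y\mid\bm f)$ is at least $e^{n/4}$.
Since $\mu(x^*)=\bm K_{*\rm f}\bm K_{\rm ff}^{-1}(\mu(x_i))_i$, the prediction in Shikuri's theorem satisfies our second bound multiplied by the $\ell^1$ norm of the kriging weights.

Data generated by the model permits much stronger conclusions.

\begin{assumption}\label{ass:family}
The process $f$ is drawn from the prior.
Given $f$, the outputs are independent with densities $\exp(y_if_i-\psi(f_i))$ relative to a fixed measure, where $\psi:\R\to\R$ satisfies $\psi''>0$ and $|\psi'''|\le\psi''$.
\end{assumption}

The Poisson and logistic likelihoods are included, as is the Gaussian likelihood after dividing the outputs by the noise variance.
The curvature $\psi''$ need not be bounded above or away from zero.
Under this assumption, $\tilde\pi$ depends only on the summarized data $(z_j,\avg_jy_i,n_j)_{j=1}^m$.
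In the Gaussian case, it is exactly the sample quasi-likelihood posterior of \citet{Shikuri}.

It turns out that the part of a residual that can be predicted stably from $\bm u$ causes little error in the posterior.
The following quantity discounts that part.

\begin{definition}\label{def:eps}
Fix $a>0$.
For weights $\bm\Gamma=(\gamma_{ij})\in\R^{n\times m}$, let
\[
\tau_i^2\equiv\Var\Bigl(r_i-\sum_j\gamma_{ij}u_j\Bigr),\qquad
\zeta_j^2\equiv\frac1{n_j^2}\sum_i\gamma_{ij}^2 .
\]
Call $\bm\Gamma$ admissible if $\max_j\zeta_j^2\le n^{-a}$.
Define $\varepsilon\ge0$ by
\[
n\varepsilon^2\equiv\min_{\bm\Gamma\ \text{admissible}}\Bigl(\sum_i\tau_i^2+\sum_jn_j\zeta_j^2\Bigr)
+\sum_jn_j\Var\bar r_j+\sum_i\rho_i^4 .
\]
\end{definition}

The weights are used only in the analysis.
Taking $\bm\Gamma=0$ and using $\Var\bar r_j\le\avg_j\rho_i^2$ and $\rho_i^2\le4\bar k$, we obtain
\[
\varepsilon\le\sqrt{2+4\bar k}\,\rho\le\sqrt{2+4\bar k}\,\eta .
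\]

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:family} holds.
There is a constant $C$, depending only on $a$, $\bar k$, and $\psi$, such that for all inputs, assignments, and representative features,
\begin{align}
\E\KL(\pi\,\|\,\tilde\pi)+\E\|\mu-\tilde\mu\|^2&\le Cn\varepsilon^2,\label{eq:KL}\\
\cM\equiv\E\sum_j\frac{n_j}n|\mu(z_j)-\tilde\mu(z_j)|&\le C(\varepsilon+n^a\varepsilon^2),\label{eq:mean}\\
\E|\cL-\cE|&\le C(n\rho^2+\sqrt n\,\rho).\label{eq:ml}
\end{align}
If $k(x,x)$ is constant, then
\begin{equation}\label{eq:identity}
\E[\cL-\cE]=\tfrac12n\rho^2\,\E\psi''(f_1)-\E\KL(\pi\,\|\,\tilde\pi).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Since $|g(x)|\le\sqrt{\bar k}\|g\|$, inequality \eqref{eq:KL} controls all test inputs simultaneously.
The length scale enters the bounds only through $\varepsilon$ and $\rho$.
\citet{Shikuri} left its effect open because the constants there depend on the hyperparameters.

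\section{Information Loss}

We next ask how much of the error is unavoidable.
A \emph{summary-based method} returns a distribution $q$ for $f$ that depends on the outputs only through the unordered collection of outputs in each group.
It may use sample means, variances, medians, or complete histograms.
For $v\in\cH$, define
\[
J(v)\equiv\|v\|^2+\sum_iv(x_i)^2,\qquad
\Delta_{ii'}\equiv\sup_{v\ne0}\frac{(v(x_i)-v(x_{i'}))^2}{J(v)} .
\]
Equivalently, $\Delta_{ii'}$ is the posterior variance of $f_i-f_{i'}$ in regression with complete data and unit Gaussian noise.

\begin{theorem}\label{thm:lower}
Suppose that Assumption~\ref{ass:family} holds.
Let $\mathcal P$ be a family of disjoint pairs $\{i,i'\}$ with $\omega_i=\omega_{i'}$.
Every summary-based method, even one that knows all the inputs, satisfies
\[
\E\KL(\pi\,\|\,q)\ge c\sum_{\{i,i'\}\in\mathcal P}\Delta_{ii'},
\]
where $c>0$ depends only on $\bar k$ and $\psi$.
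\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

This lower bound and the first term of $n\varepsilon^2$ both measure how uncertain the variation within groups remains after learning.
The next section shows that they have the same order for Mat\'ern fields.

\section{Spatial Modeling}

\textbf{Summarized Data.}
Divide $[0,1]^d$ into $m=h^{-d}\le n/2$ cubic cells of side $h$, which serve as the groups.
A \emph{design} is any placement of the inputs with $n/(3m)\le n_j\le3n/m$ for all $j$.
The representative features are the centroids $z_j=\avg_jx_i$.

\textbf{Functions.}
Let $k$ be stationary on $\R^d$ with spectral density $S(\theta)\asymp(1+|\theta|)^{-2\nu-d}$, where $\nu>0$.
This includes every Mat\'ern covariance function, and the Laplacian one has $\nu=1/2$.
Put $\ell\equiv n^{-1/(2\nu+d)}$, so that $\ell^\nu$ is the usual rate of estimation.
Table~\ref{tab:rates} defines the rate $\delta$ and the resolution $h_0$.

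\begin{table}[ht]
\centering
\begin{tabular}{cccccc}
\toprule
 & $\nu<1$ & $\nu=1$ & $1<\nu<2$ & $\nu=2$ & $\nu>2$\\
\midrule
$\delta^2$ & $h^{2\nu}$ & $h^2\log(e\ell/h)$ & $h^2\ell^{2\nu-2}$ & $h^2\ell^2$ & $h^2\ell^{2\nu-2}+h^4$\\
$h_0$ & $\ell$ & $\ell$ & $\ell$ & $\ell/\sqrt{\log n}$ & $\ell^{\nu/2}$\\
\bottomrule
\end{tabular}
\caption{Error rates for Mat\'ern fields. If $h\le h_0$, then $\delta\le C\ell^\nu$.}
\label{tab:rates}
\end{table}

\begin{theorem}\label{thm:matern}
Suppose that Assumption~\ref{ass:family} holds and that $n$ is sufficiently large.
Suprema are over designs, and the infimum is over summary-based methods that know the inputs only through $(z_j,n_j)_{j=1}^m$.
The constants do not depend on $n$, $h$, or the design.
\begin{enumerate}
\item[(i)] If $h\le h_0$, then
\[
\sup\E\KL(\pi\,\|\,\tilde\pi)\ \asymp\ \inf_q\sup\E\KL(\pi\,\|\,q)\ \asymp\ n\delta^2 .
\]
If $h>h_0$, both risks are at least $c$.
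\item[(ii)] If $h\le h_0$, then $\cM+\E\int_{[0,1]^d}|\mu-\tilde\mu|\le C\delta$.
If in addition $\nu>1$, the likelihood is Gaussian, and $h/\ell$ is below a sufficiently small constant, then $\sup\cM\asymp\delta$.
\item[(iii)] Let $\nu>1$.
Along any sequence of designs with $h\le h_0$ and $\frac1n\sum_i|x_i-z_{\omega_i}|^2\asymp h^2$, we have $\rho\asymp h$ and
\[
\E[\cL-\cE]=\bigl(\tfrac12+o(1)\bigr)\,n\rho^2\,\E\psi''(f_1).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:matern}.
\end{proof}

\textbf{Evaluation.}
In the setting of (iii), Lemma~\ref{lem:eta} gives $\eta\ge ch$, whereas $\delta=o(h)$.
Thus the rate for the posterior mean improves along with the constant.
The upper bounds use only the upper estimate on $S$, so they hold for the Gaussian covariance function with any $\nu$.

For $\nu>1$, part (i) shows that the minimax divergence tends to zero if and only if
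\[
m\gg n^{\max\left\{\frac{d(d+2)}{4\nu+2d},\ \frac d4\right\}},
\]
and input approximation attains this threshold.
For $d\ge4$, or for the Laplacian covariance function in any dimension, the divergence cannot tend to zero with $m\le n/2$.
Point prediction needs fewer cells: the error of the mean is $o(\ell^\nu)$ as soon as $h=o(h_0)$.

\section{Conclusion}

We have replaced the $O(\eta)$ guarantee for input approximation by bounds with explicit dependence on the sample size.
For Mat\'ern fields on grids with $h\le h_0$, no summary-based method improves the worst-case posterior divergence by more than a constant factor.
The lower bounds identify two losses.
A summary hides which output belongs to which input, and it hides how widely the inputs spread around their centroid.

\textbf{Limitations.}
Theorem~\ref{thm:fixed} assumes a product likelihood with controlled derivatives, which the earlier theorem does not require.
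The later theorems assume a correctly specified model.
Sharpness of the rate for $\cM$ is proved only for a Gaussian likelihood with $\nu>1$, and the asymptotics of $\E[\cL-\cE]$ only for $\nu>1$.
For non-Gaussian outputs, we do not analyze the additional step from $\tilde\pi$ to the sample quasi-likelihood.

\textbf{Future Works.}
The exact rates of these two errors for rough fields remain to be found.
Bounds that are uniform over misspecified hyperparameters would also clarify how summarizing affects model selection.

\begin{thebibliography}{99}\small
\bibitem[Assouad(1983)]{Assouad} Assouad, P. 1983. Deux remarques sur l'estimation. \emph{C. R. Acad. Sci. Paris S\'er. I}, 296.
\bibitem[Bach(2010)]{Bach} Bach, F. 2010. Self-concordant analysis for logistic regression. \emph{Electron. J. Stat.}, 4.
\bibitem[Brown et al.(2010)]{BCZ} Brown, L. D.; Cai, T. T.; and Zhou, H. H. 2010. Nonparametric regression in exponential families. \emph{Ann. Statist.}, 38.
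\bibitem[Burt et al.(2020)]{Burt} Burt, D. R.; Rasmussen, C. E.; and van der Wilk, M. 2020. Convergence of sparse variational inference in Gaussian processes regression. \emph{JMLR}, 21.
\bibitem[Cordero-Erausquin(2002)]{Cordero} Cordero-Erausquin, D. 2002. Some applications of mass transport to Gaussian-type inequalities. \emph{Arch. Ration. Mech. Anal.}, 161.
\bibitem[Daskalakis et al.(2020)]{DDP} Daskalakis, C.; Dellaportas, P.; and Panos, A. 2020. How good are low-rank approximations in Gaussian process regression? arXiv:2004.01584.
\bibitem[Dupont and Scott(1980)]{DupontScott} Dupont, T.; and Scott, R. 1980. Polynomial approximation of functions in Sobolev spaces. \emph{Math. Comp.}, 34.
\bibitem[Gill and Levit(1995)]{GillLevit} Gill, R. D.; and Levit, B. Y. 1995. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1.
\bibitem[Huggins et al.(2019)]{Huggins} Huggins, J. H.; Campbell, T.; Kasprzak, M.; and Broderick, T. 2019. Scalable Gaussian process inference with finite-data mean and variance guarantees. \emph{AISTATS}.
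\bibitem[Jetter et al.(1999)]{Jetter} Jetter, K.; St\"ockler, J.; and Ward, J. D. 1999. Error estimates for scattered data interpolation on spheres. \emph{Math. Comp.}, 68.
\bibitem[Kassi et al.(2026)]{Kassi} Kassi, O.; Stankewitz, B.; and Szab\'o, B. 2026. Posterior contraction rates for banded approximations of Gaussian processes. arXiv:2611.16482.
\bibitem[Law et al.(2018)]{Law} Law, H. C. L.; et al. 2018. Variational learning on aggregate outputs with Gaussian processes. \emph{NeurIPS}.
\bibitem[McCann(1997)]{McCann} McCann, R. J. 1997. A convexity principle for interacting gases. \emph{Adv. Math.}, 128.
\bibitem[Price(1958)]{Price} Price, R. 1958. A useful theorem for nonlinear devices having Gaussian inputs. \emph{IRE Trans. Inform. Theory}, 4.
\bibitem[Rasmussen and Williams(2006)]{RW} Rasmussen, C. E.; and Williams, C. K. I. 2006. \emph{Gaussian Processes for Machine Learning}. MIT Press.
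\bibitem[Shi and Yu(2006)]{ShiYu} Shi, T.; and Yu, B. 2006. Binning in Gaussian kernel regularization. \emph{Statist. Sinica}, 16.
\bibitem[Shikuri(2024)]{Shikuri} Shikuri, Y. 2024. Learning from summarized data: Gaussian process regression with sample quasi-likelihood. arXiv:2412.17455.
\bibitem[Simpson et al.(2016)]{Simpson} Simpson, D.; Illian, J.; Lindgren, F.; S{\o}rbye, S.; and Rue, H. 2016. Going off grid: computationally efficient inference for log-Gaussian Cox processes. \emph{Biometrika}, 103.
\bibitem[Sprungk(2020)]{Sprungk} Sprungk, B. 2020. On the local Lipschitz stability of Bayesian inverse problems. \emph{Inverse Problems}, 36.
\bibitem[Terenin et al.(2024)]{Terenin} Terenin, A.; Burt, D. R.; Artemev, A.; et al. 2024. Numerically stable sparse Gaussian processes via minimum separation using cover trees. \emph{JMLR}, 25.
\bibitem[Villejo et al.(2026)]{Villejo} Villejo, S. J.; Diggle, P.; Lindgren, F.; et al. 2026. Spatially continuous modelling of aggregated outcome data. arXiv:2604.15452.
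\end{thebibliography}

\appendix

\section{Input Approximation}

\subsection{Proof of Lemma~\ref{lem:eta}}\label{app:eta}

The residual vector is the difference of the independent vectors $\bm f-\bm K_{\rm fu}\bm K_{\rm uu}^{-1}\bm u$ and $(\bm W-\bm K_{\rm fu}\bm K_{\rm uu}^{-1})\bm u$.
Hence $n\rho^2\le n\lambda_2+n\lambda_1/\kappa\le n\eta^2$.
The bound on $\beta$ follows from the Cauchy--Schwarz inequality and
\[
k(x_i,x_{i'})-k(z_{\omega_i},z_{\omega_{i'}})=\Cov(r_i,f_{i'})+\Cov(u_{\omega_i},r_{i'}),\qquad
k(x_i,x^*)-k(z_{\omega_i},x^*)=\Cov(r_i,f(x^*)).
\]
In the Laplacian case, let $\alpha\equiv\max_i|x_i-z_{\omega_i}|$.
Then $\beta\le1-e^{-2\alpha}\le2(1-e^{-\alpha})=\max_i\rho_i^2$.

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

We use the Gaussian interpolation formula \citep{Price}.

\begin{property}\label{prop:price}
Let $\bm g$ be centered Gaussian with covariance $(1-t)\bm C_0+t\bm C_1$, and let $\bm M\equiv\bm C_1-\bm C_0$.
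If $F\in C^2$ and its first two derivatives grow at most polynomially, then
$\frac d{dt}\E F(\bm g)=\frac12\sum_{i,i'}M_{ii'}\E\,\partial_i\partial_{i'}F(\bm g)$ for $0<t<1$.
\end{property}

Index the coordinates by $0,\dots,n$.
Let $\bm C_1$ and $\bm C_0$ be the covariances of $(f(x^*),\bm f)$ and $(f(x^*),\bm W\bm u)$.
To compare $\mu(x_i)$ with $\tilde\mu(z_{\omega_i})$, use $(f_i,\bm f)$ and $(u_{\omega_i},\bm W\bm u)$ instead.
In both cases, all entries of $\bm M$ are at most $\beta$ in absolute value.

Put $U\equiv\sum_{i\ge1}U_i(g_i)$ and $Z_t\equiv\E e^{-U}$, and let $\E_t$ denote expectation under the law with density $e^{-U}/Z_t$.
Property~\ref{prop:price}, applied to $e^{-U}$ and $g_0e^{-U}$, gives
\begin{equation}\label{eq:flow}
\frac d{dt}\log Z_t=\E_t\Xi,\qquad
\frac d{dt}\E_tg_0=-\sum_{i\ge1}M_{0i}\E_tU_i'+\Cov_t(g_0,\Xi),
\end{equation}
where $\Xi\equiv\frac12\sum_{i,i'\ge1}M_{ii'}U_i'U_{i'}'-\frac12\sum_{i\ge1}M_{ii}U_i''$.
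Assumption~\ref{ass:loss} yields $\sum_i|U_i'|\le L(n+U)$ and $|\Xi|\le\beta L^2(n+U)^2$.

The constant $R$ is finite because $1+U_i(s)\le(1+U_i(0))e^{L|s|}$.
By Jensen's inequality, $Z_t\ge e^{-R}$.
Thus $U>R+s$ has probability at most $e^{-s}$ under the reweighted law, and $(\E_t(n+U)^4)^{1/4}\le n+R+24^{1/4}\le n+R+3$.
Consequently, $\sum_i\E_t|U_i'|\le\Lambda$ and $(\E_t\Xi^2)^{1/2}\le\beta\Lambda^2$.
Moreover,
\[
\exp\bigl(\E_tg_0^2/(4\bar k)\bigr)\le e^R\,\E e^{g_0^2/(4\bar k)}\le\sqrt2\,e^R,
\]
so $\E_tg_0^2\le4\bar k(R+1)$.
Integrating \eqref{eq:flow} over $t$ proves the upper bounds.

For the converse, take the Laplacian covariance function on $\R$, unit Gaussian noise, $m=1$, and $z_1=x^*=0$.
Place half of the inputs at $0$ with output $1$, and the rest at $-\log(1-\beta)$ with output $-1$.
Then $L=1$ and $R=n$.
The nonzero eigenvalues of $\bm K_{\rm ff}$ are $b\equiv n\beta/2\le1$, with eigenvector $\bm y$, and $n-b$.
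Therefore,
\[
\cL-\cE=\frac{nb}{2(1+b)}-\frac12\log(1+b)-\frac12\log\frac{1+n-b}{1+n}\ge\frac{(n-2)b}4\ge\frac{n^2\beta}{16}.
\]
Also $\mu(0)=b/(1+b)\ge n\beta/4$ and $\tilde\mu(0)=0$.
In this instance, $\log\sup_{\bm f}p(\bm y\mid\bm f)-\cL\ge n/(2+2b)\ge n/4$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $D(t,s)\equiv\psi(t)-\psi(s)-\psi'(s)(t-s)$ and $B(t)\equiv\min\{t^2,|t|\}$.
Assumption~\ref{ass:family} gives $e^{-|t|}\le\psi''(s+t)/\psi''(s)\le e^{|t|}$.
Integrating twice, as in \citet{Bach}, we obtain
\begin{equation}\label{eq:bregman}
\tfrac13\psi''(s)B(t)\le\psi''(s)(e^{-|t|}-1+|t|)\le D(s+t,s)\le\tfrac12\psi''(s)\,t^2e^{|t|}.
\end{equation}
If $\varepsilon=0$, all residuals vanish and there is nothing to prove.
Otherwise, fix minimizing weights in Definition~\ref{def:eps}.

\paragraph{Moments.}
Define $u_j^\circ$ by $\psi'(u_j^\circ)=\avg_j\psi'(f_i)$, and put
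\begin{gather*}
e_i\equiv y_i-\psi'(f_i),\qquad a_j\equiv\frac1{n_j}\sum_i\gamma_{ij}e_i,\qquad
b_j\equiv u_j-u_j^\circ,\qquad c_j\equiv\psi''(u_j^\circ),\\
s_0\equiv\sum_ie_i\Bigl(k(\cdot,x_i)-k(\cdot,z_{\omega_i})-\sum_j\gamma_{ij}k(\cdot,z_j)\Bigr).
\end{gather*}
For every $v\in\cH$, the reproducing property gives
\begin{equation}\label{eq:split}
\sum_ie_i\bigl(v(x_i)-v(z_{\omega_i})\bigr)=\langle s_0,v\rangle+\sum_jn_ja_jv(z_j).
\end{equation}

The function $t\mapsto\psi'(\log t)$ is increasing and concave because $\psi'''\le\psi''$.
Jensen's inequality, applied to $\psi$ and to its reflection $t\mapsto\psi(-t)$, yields $e^{\pm u_j^\circ}\le\avg_je^{\pm f_i}$.
Hence each moment of $c_j$, $c_j^{-1}$, and $e^{|b_j|}$ is bounded by a constant.
The same inequalities give $\mp b_j\le\avg_j(e^{\pm r_i}-1)$, and thus $|b_j|\le|\bar r_j|+\avg_jr_i^2e^{|r_i|}$.
The residuals are Gaussian with variance at most $4\bar k$, so
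\begin{equation}\label{eq:b}
\|b_j\|_4^2\le C\bigl(\Var\bar r_j+\avg_j\rho_i^4\bigr).
\end{equation}

Given $f$, the $e_i$ are independent and centered, with $\log\E[e^{te_i}\mid f]=D(f_i+t,f_i)$.
Taking $t=\pm(1+\psi''(f_i))^{-1/2}$ in \eqref{eq:bregman} shows that $\E[|e_i|^p\mid f]\le C_p(1+\psi''(f_i))^{p/2}$, whence $\|e_i\|_p\le C_p$.
Orthogonality gives the first bound below.
The Marcinkiewicz--Zygmund inequality given $f$, followed by Minkowski's inequality, gives the second:
\begin{equation}\label{eq:a}
\E\|s_0\|^2\le C\sum_i\tau_i^2,\qquad \|a_j\|_p\le C_p\zeta_j\quad(p\ge2).
\end{equation}
For an integer $p\ge1/a$, H\"older's inequality and admissibility imply
\[
\bigl\|a_j\one\{|a_j|>c_j/6\}\bigr\|_2\le\bigl\|a_j(6a_j/c_j)^p\bigr\|_2\le C\zeta_j^{1+p}\le C\zeta_j/\sqrt n .
\]
Let $G\equiv\|s_0\|+\sqrt{\bar k}\sum_jn_j|a_j|\one\{|a_j|>c_j/6\}$.
Since $(\sum_jn_j\zeta_j)^2\le n\sum_jn_j\zeta_j^2$, we have $\E G^2\le Cn\varepsilon^2$.
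Together with \eqref{eq:bregman}, \eqref{eq:b}, \eqref{eq:a}, and the Cauchy--Schwarz inequality, this proves
\begin{equation}\label{eq:Omega}
\E\Omega\le Cn\varepsilon^2,\qquad\text{where}\quad
\Omega\equiv G^2+\sum_jn_j\Bigl(D(u_j,u_j^\circ)+\frac{3a_j^2}{2c_j}+|a_jb_j|\Bigr).
\end{equation}

\paragraph{Transport.}
We use the following form of the inequality of \citet{Cordero}.

\begin{property}\label{prop:transport}
Let $\pi\propto e^{-V}$ and $\tilde\pi\propto e^{-\tilde V}$ on a Euclidean space, where $V$ and $\tilde V$ are smooth and strongly convex with gradients of at most exponential growth.
There is a map $v=v(w)$ such that $w+v\sim\tilde\pi$ when $w\sim\pi$, and
\[
\KL(\pi\,\|\,\tilde\pi)+\E_\pi\bigl[\tilde V(w+v)-\tilde V(w)-\langle\nabla V(w),v\rangle\bigr]\le0 .
\]
\end{property}

Indeed, let $w\mapsto w+v$ be the Brenier map.
The change of variables formula of \citet{McCann} gives $\log(\pi/\tilde\pi)(w)=\tilde V(w)-\tilde V(w+v)+\log\det(I+\nabla v)$ almost everywhere, and the last term is at most $\operatorname{div}v$.
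The pointwise Laplacian of a convex function is dominated by its distributional Laplacian.
Integration by parts with a cutoff therefore gives $\E_\pi\operatorname{div}v\le\E_\pi\langle\nabla V,v\rangle$, since $v$ and $\nabla V$ belong to $L^2(\pi)$.

Let $\cH_0$ be the span of all $k(\cdot,x_i)$ and $k(\cdot,z_j)$.
Under the prior, $f=w+f^\perp$, where $w$ is standard Gaussian in $\cH_0$, and $f^\perp$ is independent of $w$ and vanishes at all $x_i$ and $z_j$.
Neither posterior changes $f^\perp$, so we may work on $\cH_0$ with
\[
V(w)=\tfrac12\|w\|^2+\sum_i\bigl(\psi(f_i)-y_if_i\bigr),\qquad
\tilde V(w)=\tfrac12\|w\|^2+\sum_i\bigl(\psi(u_{\omega_i})-y_iu_{\omega_i}\bigr),
\]
where $f_i=w(x_i)$ and $u_j=w(z_j)$.
Fix $\bm y$.
The displacement $v$ is an element of $\cH_0$; write $v_j$ for its value at $z_j$, and let $t_j\equiv v_j+b_j$.
By the definition of $u_j^\circ$ and \eqref{eq:split}, the integrand in Property~\ref{prop:transport} equals
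\[
\tfrac12\|v\|^2+\sum_jn_j\bigl(D(u_j^\circ+t_j,u_j^\circ)-D(u_j,u_j^\circ)\bigr)+\langle s_0,v\rangle+\sum_jn_ja_jv_j .
\]
By \eqref{eq:bregman}, $D(u_j^\circ+t_j,u_j^\circ)\ge c_jB(t_j)/3$.
If $|a_j|\le c_j/6$, then considering $|t_j|\le1$ and $|t_j|>1$ separately gives
\[
|a_jv_j|\le\frac{c_j}6B(t_j)+\frac{3a_j^2}{2c_j}+|a_jb_j| .
\]
The remaining terms $n_ja_jv_j$ and the term $\langle s_0,v\rangle$ have total absolute value at most $G\|v\|\le\frac14\|v\|^2+G^2$.
Hence, for every $\bm y$,
\begin{equation}\label{eq:master}
\KL(\pi\,\|\,\tilde\pi)+\E_\pi\Bigl[\frac14\|v\|^2+\frac16\sum_jn_jc_jB(t_j)\Bigr]\le\E_\pi\Omega .
\end{equation}
Because $\pi$ is the conditional law given $\bm y$, the right side has expectation $\E\Omega$.
Since $\tilde\mu-\mu=\E_\pi v$, inequality \eqref{eq:KL} follows from \eqref{eq:Omega}.

\paragraph{Posterior mean.}
If $c_j\ge n^{-a}$, then $|t_j|\le\varepsilon/c_j+c_jB(t_j)/\varepsilon$ for $|t_j|\le1$, and $|t_j|\le n^ac_jB(t_j)$ for $|t_j|>1$.
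If $c_j<n^{-a}$, we use $|v_j|\le n\varepsilon+\bar k\|v\|^2/(n\varepsilon)$.
In all cases,
\[
|v_j|\le|b_j|+\frac\varepsilon{c_j}+n\varepsilon\one\{c_j<n^{-a}\}+\Bigl(\frac1\varepsilon+n^a\Bigr)c_jB(t_j)+\frac{\bar k\|v\|^2}{n\varepsilon}.
\]
Markov's inequality gives $\Pr(c_j<n^{-a})\le n^{-1}\E c_j^{-1/a}\le C/n$.
Average with weights $n_j/n$, take expectations, and apply \eqref{eq:b}, \eqref{eq:master}, and \eqref{eq:Omega}.
This proves \eqref{eq:mean}.

\paragraph{Marginal likelihood.}
Taking expectations of $\log(d\pi/d\tilde\pi)$ gives the chain rule
\[
\E[\cL-\cE]+\E\KL(\pi\,\|\,\tilde\pi)=\E\log\frac{p(\bm y\mid\bm f)}{p(\bm y\mid\bm W\bm u)}=\sum_i\E D(u_{\omega_i},f_i).
\]
By \eqref{eq:bregman}, the right side is at most $Cn\rho^2$.
Both $e^\cL$ and $e^\cE$ are probability densities of $\bm y$, and $A\equiv\E[\cL-\cE]$ is their divergence.
Pinsker's inequality gives $\E(\cE-\cL)_+\le\E(e^{\cE-\cL}-1)_+\le\sqrt{A/2}$.
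Thus $\E|\cL-\cE|\le A+\sqrt{2A}$, which proves \eqref{eq:ml}.
If $k(x,x)$ is constant, then $\E\psi(u_{\omega_i})=\E\psi(f_i)$ and $\Cov(f_i,r_i)=\rho_i^2/2$.
Gaussian integration by parts gives $\E D(u_{\omega_i},f_i)=\E[\psi'(f_i)r_i]=\frac12\rho_i^2\E\psi''(f_1)$, which proves \eqref{eq:identity}.

\section{Information Loss}

\subsection{Hidden Binary Variables}

In the following lemma, the inputs may be random and independent of $f$.
The complete data $\cD$ may include auxiliary random variables, provided that the law of $f$ given $\cD$ remains $\pi$.

\begin{lemma}\label{lem:bits}
Let $\cG$ and finitely many bits $\chi_l\in\{0,1\}$ be functions of $\cD$.
Suppose that the bits are independent given $(f,\cG)$, and let $\varphi_l(f,\cG)\equiv\Pr(\chi_l=1\mid f,\cG)$.
Let $v_l\in\cH\setminus\{0\}$, and let $A_l$ be an event concerning $f$ that is invariant under adding multiples of $v_l$.
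Assume that $\varphi_l$ has a continuous and integrable derivative $\partial_{v_l}\varphi_l$ in the direction $v_l$.
If $q$ is a function of $\cG$, then
\[
\E\KL(\pi\,\|\,q)\ge c\sum_l\frac{(\E[\one_{A_l}\partial_{v_l}\varphi_l])^2}{\E J(v_l)},
\]
where $c>0$ depends only on $\bar k$ and $\psi$.
\end{lemma}

\begin{proof}
The left side is minimized by the law of $f$ given $\cG$.
It is therefore at least the conditional mutual information $I(f;\cD\mid\cG)\ge I(f;\chi\mid\cG)$.
Let $\hat\varphi_l\equiv\Pr(\chi_l=1\mid\cG,\chi_{-l})$, and let $H$ denote entropy.
Conditional independence, the inequality $H(\chi\mid\cG)\ge\sum_lH(\chi_l\mid\cG,\chi_{-l})$, and Pinsker's inequality give
\[
I(f;\chi\mid\cG)\ge\sum_l\bigl(H(\chi_l\mid\cG,\chi_{-l})-H(\chi_l\mid f,\cG,\chi_{-l})\bigr)\ge2\sum_l\E(\varphi_l-\hat\varphi_l)^2 .
\]
Fix $l$ and omit it from the notation.
Write $f=f^\perp+tv$, where $t\sim\mathcal N(0,\|v\|^{-2})$ is independent of $f^\perp$.
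The derivative in $t$ of the log joint density is $T\equiv-\|v\|^2t+\sum_iv(x_i)(y_i-\psi'(f_i))$, and
\[
\E T^2=\|v\|^2+\sum_i\E[v(x_i)^2\psi''(f_i)]\le C\,\E J(v).
\]
For fixed $(f^\perp,\cD)$, neither $\one_A$ nor $\hat\varphi$ depends on $t$.
Integration by parts in $t$ gives $\E[\one_A(\varphi-\hat\varphi)T]=-\E[\one_A\partial_v\varphi]$.
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\cG$ record the unordered outputs of each pair in $\mathcal P$ and all unpaired outputs.
Then $q$ is a function of $\cG$.
To each pair assign the bit $\one\{y_i>y_{i'}\}$, with ties broken by independent fair coins.
These bits are independent given $(f,\cG)$, and
\[
\varphi=\frac1{1+e^{-|y_i-y_{i'}|(f_i-f_{i'})}},\qquad
\partial_v\varphi=\bigl(v(x_i)-v(x_{i'})\bigr)\,|y_i-y_{i'}|\,\varphi(1-\varphi).
\]
Since $\psi''>0$, the conditional expectation of $|y_i-y_{i'}|\varphi(1-\varphi)$ given $f$ is a positive continuous function of $(f_i,f_{i'})$.
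By Chebyshev's inequality, this point lies in $[-2\sqrt{\bar k},2\sqrt{\bar k}]^2$ with probability at least $1/2$.
Hence $|\E\partial_v\varphi|\ge c|v(x_i)-v(x_{i'})|$.
Apply Lemma~\ref{lem:bits} with $\one_{A_l}=1$, and optimize the direction separately for each pair.

\section{Spatial Modeling}\label{app:matern}

This appendix proves Theorem~\ref{thm:matern}.
The norm of $\cH$ is equivalent to that of the Sobolev space $H^{\nu+d/2}(\R^d)$.
For $h\le\lambda\le\ell$, define
\[
\varpi(\lambda)\equiv\int_{1/\lambda}^\infty\min\{1,h^2t^2\}\,t^{-2\nu-1}dt\ \asymp\
\begin{cases}
h^{2\nu}&(\nu<1),\\
h^2\log(e\lambda/h)&(\nu=1),\\
h^2\lambda^{2\nu-2}&(\nu>1).
\end{cases}
\]
In all cases, $\varpi(\lambda)\ge ch^2\lambda^{2\nu-2}$.
Moreover, $\delta^2\asymp\varpi(\ell)$ for $\nu\le2$, and $\delta^2\asymp\varpi(\ell)+h^4$ for $\nu>2$.
We repeatedly use $n\ell^{2\nu+d}=1$.

\subsection{Upper Bounds}

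\begin{lemma}\label{lem:weights}
For every design and $h\le\lambda\le\ell$, there are weights with $\tau_i^2\le C\varpi(\lambda)$ and $\zeta_j^2\le Ch^2/(n\lambda^{d+2})$ for all $i$ and $j$.
\end{lemma}

\begin{proof}
Let $Q$ be a cube of $N^d$ cells, and let $p$ be a polynomial of degree at most $K\equiv\lceil\nu+d/2\rceil$.
By scaling and equivalence of norms, $\sup_Q|p|\le C|Q|^{-1}\int_Q|p|$, and the oscillation of $p$ on a cell is at most $CN^{-1}\sup_Q|p|$.
Comparing the integral with a Riemann sum, we find a constant integer $N_0$ such that
\begin{equation}\label{eq:norming}
\sup_Q|p|\le CN^{-d}\sum_{j\in Q}|p(z_j)|\qquad(N\ge N_0),
\end{equation}
where the sum runs over the cells of $Q$.

Take $N\equiv N_0\lceil\lambda/h\rceil$.
For large $n$, the cell of each $x_i$ lies in such a cube $Q_i\subset[0,1]^d$.
Then $|p(x_i)-p(z_{\omega_i})|\le CN^{-1-d}\sum_{j\in Q_i}|p(z_j)|$.
By the Hahn--Banach theorem, there are weights supported on $Q_i$ with
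\[
|\gamma_{ij}|\le CN^{-1-d},\qquad p(x_i)-p(z_{\omega_i})=\sum_j\gamma_{ij}p(z_j)\quad\text{for all such }p .
\]
For each $j$, at most $CN^dn/m$ weights are nonzero.
Hence $\zeta_j^2\le C(m/n)N^{-2-d}\le Ch^2/(n\lambda^{d+2})$.

We have $\tau_i^2=\int|P_i(\theta)|^2S(\theta)d\theta$, where $P_i(\theta)\equiv e^{\mathrm i\theta\cdot x_i}-e^{\mathrm i\theta\cdot z_{\omega_i}}-\sum_j\gamma_{ij}e^{\mathrm i\theta\cdot z_j}$.
Since $\sum_j|\gamma_{ij}|\le Ch/\lambda$, we get $|P_i(\theta)|\le C\min\{1,h|\theta|\}$ for $|\theta|>1/\lambda$.
For $|\theta|\le1/\lambda$, subtracting the Taylor polynomial of degree $K$ at $z_{\omega_i}$ gives $|P_i(\theta)|\le C(h/\lambda)(\lambda|\theta|)^{K+1}$.
Because $K+1>\nu$, integration yields $\tau_i^2\le C\varpi(\lambda)+Ch^2\lambda^{2\nu-2}\le C\varpi(\lambda)$.
\end{proof}

Let $h\le h_0$, and choose $\lambda=\ell$ and $a=\nu/(2\nu+d)$.
Then $\zeta_j^2\le Ch^2\ell^{2\nu-2}\le Cn^{-2a}$, so the weights are admissible for large $n$, and $\tau_i^2+\zeta_j^2\le C\delta^2$.
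Because $z_j$ is the centroid, $|\avg_je^{\mathrm i\theta\cdot(x_i-z_j)}-1|\le C\min\{1,h^2|\theta|^2\}$.
Also $\rho_i^2\le C\int\min\{1,h^2|\theta|^2\}S$.
With the Cauchy--Schwarz inequality, these give
\[
\Var\bar r_j+\rho_i^4\le C\int\min\{1,h^4|\theta|^4\}S(\theta)d\theta\le C
\begin{cases}
h^{2\nu}&(\nu<2),\\
h^4\log n&(\nu=2),\\
h^4&(\nu>2).
\end{cases}
\]
The right side is at most $C\delta^2$ for $h\le h_0$.
Thus $\varepsilon\le C\delta\le Cn^{-a}$, and Theorem~\ref{thm:main} proves the upper bound in (i) and $\cM\le C\delta$.

For the integral in (ii), we use the Bramble--Hilbert lemma of \citet{DupontScott}, combined with the Sobolev embedding and scaling.

\begin{property}
For a cube $Q$ of side $t$ and $g\in H^{\nu+d/2}(Q)$, there is a polynomial $p$ of degree at most $K$ with $\sup_Q|g-p|\le Ct^\nu|g|_{H^{\nu+d/2}(Q)}$.
\end{property}

Cover $[0,1]^d$ by cubes of $N_0^d$ cells with overlap at most $2^d$.
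On each of them, this property and \eqref{eq:norming} give $\sup_Q|g|\le C\sum_{j\in Q}|g(z_j)|+Ch^\nu|g|_{H^{\nu+d/2}(Q)}$.
The squared seminorms sum to at most $C\|g\|^2$, so
\[
\int_{[0,1]^d}|g|\le\frac Cm\sum_j|g(z_j)|+Ch^{\nu+d/2}\|g\| .
\]
Take $g=\mu-\tilde\mu$.
Since $h^{\nu+d/2}\le n^{-1/2}$, the bound on $\cM$ and \eqref{eq:KL} show that the expectation is at most $C\delta$.

For $\nu>1$, the density $S$ is positive with a finite second moment, so $\rho_i\asymp|x_i-z_{\omega_i}|$.
In (iii), we therefore have $\rho\asymp h$ and $\E\KL(\pi\,\|\,\tilde\pi)\le Cn\delta^2=o(nh^2)$.
Identity \eqref{eq:identity} proves (iii).

\subsection{Lower Bound from Unknown Labels}\label{app:labels}

Distribute $\lfloor n/2\rfloor$ pairs among the cells as evenly as possible.
Place the members of each pair at $z_j\pm\frac h4\bm e$, where $z_j$ is the center of the cell and $\bm e$ is the first coordinate vector.
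If $n$ is odd, put the remaining input at a center.
This is a design whose centroids are the centers, and we call it the reference design.

Choose $\phi\in C_c^\infty(\R^d)$ with $\phi(x)=\bm e\cdot x$ on the unit ball.
For a pair in cell $j$ and $h\le\lambda\le1$, let $\phi_\lambda(x)\equiv\lambda\phi((x-z_j)/\lambda)$.
Its values at the two inputs differ by $h/2$.
Scaling gives $\|\phi_\lambda\|^2\le C\lambda^{2-2\nu}$, and its support contains at most $Cn\lambda^d$ inputs.
Hence
\begin{equation}\label{eq:bump}
\Delta_{ii'}\ge\frac{ch^2}{\lambda^{2-2\nu}+n\lambda^{d+2}} .
\end{equation}
Suppose that $h\le\ell$.
Taking $\lambda=h$ for $\nu<1$ and $\lambda=\ell$ for $\nu>1$ gives $\Delta_{ii'}\ge c\varpi(\ell)$.

For $\nu=1$, let $v$ be the sum of $\phi_\lambda$ over the $M\asymp\log(e\ell/h)$ scales $\lambda=h,2h,4h,\dots$ not exceeding $\ell$.
For $\lambda\le\lambda'$, the Fourier transform gives
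\[
|\langle\phi_\lambda,\phi_{\lambda'}\rangle|\le C(\lambda\lambda')^{d+1}\int|\hat\phi(\lambda'\theta)|(1+|\theta|)^{d+2}d\theta\le C(\lambda/\lambda')^{d+1}.
\]
Thus $\|v\|^2\le CM$.
In addition, $|v|\le C\ell$ and $v$ is supported in a ball of radius $C\ell$, so $\sum_iv(x_i)^2\le Cn\ell^{d+2}=C$.
Therefore $\Delta_{ii'}\ge c(Mh)^2/M\ge c\varpi(\ell)$ in this case too.

Theorem~\ref{thm:lower} now gives $\E\KL(\pi\,\|\,q)\ge cn\varpi(\ell)$ whenever $h\le\ell$.
If $\nu=2$ and $h_0<h\le\ell$, this is at least $c\ell^{-d}/\log n\ge c$.
If $h>\ell$, then \eqref{eq:bump} with $\lambda=h$ gives $\E\KL(\pi\,\|\,q)\ge cm\ge c$.
Since $\tilde\pi$ is itself a summary-based method, this proves (i) for $\nu\le2$.

\subsection{Lower Bound from Unknown Spread}

Let $\nu>2$, $h\le\ell$, and $h_1\equiv\min\{h,h_0\}$.
We prove that the minimax risk is at least $cnh_1^4$.
Since $nh_0^4=\ell^{-d}\ge1$, this completes (i).

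Choose at least $c\ell^{-d}$ cubes $Q_l$, each made of $\lceil\ell/h\rceil^d$ cells, with no cell in common.
Keep the pairs of the reference design, so that each cube contains a number of pairs of order $n\ell^d$.
Draw independent fair bits $\chi_l$.
Place the pairs of $Q_l$ at $z_j\pm\chi_l\frac{h_1}4\bm e$, and all other inputs at their centers.
The centroids and counts do not depend on the bits.
Let $\cG$ record the unordered outputs of each pair and the unpaired output, if any.
Then $q$ is a function of $\cG$, and the bits are independent given $(f,\cG)$.

For a pair with outputs $\{y,y'\}$, write $f_0\equiv f(z_j)$ and $f_\pm\equiv f(z_j\pm\frac{h_1}4\bm e)$.
Its likelihood ratio between $\chi_l=1$ and $\chi_l=0$ is
\[
\Theta\equiv\exp\Bigl((y+y')\frac{f_++f_--2f_0}2-\psi(f_+)-\psi(f_-)+2\psi(f_0)\Bigr)
\cosh\Bigl((y-y')\frac{f_+-f_-}2\Bigr).
\]
The odds $\varphi_l/(1-\varphi_l)$ are the product of these ratios over $Q_l$.
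Let $v_l$ be a smooth bump of width $C\ell$ that equals $1$ near $Q_l$.
Then $J(v_l)\le C\ell^{-2\nu}+Cn\ell^d\le Cn\ell^d$, and
\[
\partial_{v_l}\varphi_l=-\varphi_l(1-\varphi_l)\sum_{\text{pairs in }Q_l}\bigl(\psi'(f_+)+\psi'(f_-)-2\psi'(f_0)\bigr).
\]

Since $\nu>2$, the process has twice continuously differentiable paths.
Define
\[
A_l\equiv\{|\partial_1f|\le1\text{ and }2\le\partial_1^2f\le3\text{ on }Q_l\},\qquad
A_l'\equiv A_l\cap\{|f|\le1\text{ on }Q_l\}.
\]
The event $A_l$ is invariant under adding multiples of $v_l$.
The Gaussian vector $(f,\partial_1f,\partial_1^2f)(0)$ is nondegenerate because $S>0$.
By stationarity and path continuity, $\Pr(A_l')\ge c$ for large $n$.
On $A_l$, throughout $Q_l$,
\[
\partial_1^2(\psi'\circ f)=\psi''(f)\,\partial_1^2f+\psi'''(f)(\partial_1f)^2\ge\psi''(f)>0 .
\]
Thus every second difference in the sum above is positive on $A_l$ and at least $ch_1^2$ on $A_l'$.
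It follows that
\[
|\E[\one_{A_l}\partial_{v_l}\varphi_l]|\ge cn\ell^dh_1^2\;\E[\one_{A_l'}\varphi_l(1-\varphi_l)].
\]

Fix $f\in A_l'$.
Then $|\log\Theta|\le Ch_1^2(1+y^2+y'^2)$ and $\Theta\le Ce^{|y|+|y'|}$.
All exponential moments of the outputs are bounded when $|f_0|\le1$, so $\E[(\Theta-1)^2\mid f,\chi_l=0]\le Ch_1^4$.
The Hellinger affinity for one pair is therefore at least $1-Ch_1^4$.
Let $p_0$ and $p_1$ be the two conditional densities of all unordered pairs in $Q_l$.
The Cauchy--Schwarz inequality and $n\ell^dh_1^4\le1$ give
\[
\E[\varphi_l(1-\varphi_l)\mid f]=\frac12\int\frac{p_0p_1}{p_0+p_1}\ge\frac14\Bigl(\int\sqrt{p_0p_1}\Bigr)^2\ge\frac14(1-Ch_1^4)^{Cn\ell^d}\ge c .
\]
Each cube thus contributes at least $cn\ell^dh_1^4$ in Lemma~\ref{lem:bits}, for a total of $cnh_1^4$.
The supremum over designs is at least this average over the bits.

\subsection{Lower Bound for the Posterior Mean}

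Assume the conditions in the second sentence of (ii), and use the reference design.
After rescaling, $y_i=f_i+e_i$ with standard normal noise.
The posterior mean satisfies
\begin{equation}\label{eq:normal}
\langle\mu,v\rangle+\sum_i\mu(x_i)v(x_i)=\sum_iy_iv(x_i)\qquad(v\in\cH),
\end{equation}
and $\tilde\mu$ satisfies the same equation with $z_{\omega_i}$ in place of $x_i$.

Exchange the two noise variables in every pair to obtain outputs $\bm y'$ with posterior mean $\mu'$.
These outputs have the same law and the same group means as $\bm y$, and hence give the same $\tilde\mu$.
The function $g\equiv\mu-\mu'$ is centered Gaussian, so
\[
\sum_jn_j\|g(z_j)\|_2\le C\sum_jn_j\E|g(z_j)|\le Cn\cM .
\]
By \eqref{eq:normal}, $J(g)=\sum_i(y_i-y_i')g(x_i)$.
This is the quadratic form of $\bm y-\bm y'$ in the posterior covariance matrix of $\bm f$.
Appendix~\ref{app:labels} therefore gives
\[
\E J(g)=2\sum_{\text{pairs}}\Delta_{ii'}\ge cnh^2\ell^{2\nu-2}.
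\]
Apply \eqref{eq:split} to $g$, with $y_i-y_i'$ in place of $e_i$ and with the weights of Lemma~\ref{lem:weights}.
These differences sum to zero in each group, so $J(g)=\langle s_0,g\rangle+\sum_jn_ja_jg(z_j)$.
Here $\E\|s_0\|^2\le4\sum_i\tau_i^2$ and $\|a_j\|_2\le2\zeta_j$.
Using $\langle s_0,g\rangle\le\frac12\|s_0\|^2+\frac12J(g)$, we obtain
\[
cnh^2\ell^{2\nu-2}\le\E J(g)\le Cnh^2\lambda^{2\nu-2}+\frac{Ch}{\sqrt{n\lambda^{d+2}}}\,n\cM .
\]
Choose $\lambda$ to be a small constant multiple of $\ell$, so that the first term on the right is at most half of the left side.
This is possible because $\nu>1$, and $\lambda\ge h$ by the assumption on $h/\ell$.
We conclude that $\cM\ge ch\ell^{\nu-1}$, which suffices for $\nu\le2$.

For $\nu>2$, let $\bar r$, $\bar u$, and $\bar y$ be the averages of $r_i$, $u_{\omega_i}$, and $y_i$ over all $i$.
Take a fixed $v\in C_c^\infty(\R^d)$ that equals $1$ on $[0,1]^d$.
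Subtracting the two versions of \eqref{eq:normal} gives
\[
\sum_j\frac{n_j}n\bigl(\tilde\mu(z_j)-\mu(z_j)\bigr)=\E[\bar r\mid\bm y]+\frac1n\langle\mu-\tilde\mu,v\rangle .
\]
By \eqref{eq:KL}, the last term has expected absolute value at most $C\delta/\sqrt n$.
The function $\Phi(\theta)\equiv\sum_j\frac{n_j}ne^{\mathrm i\theta\cdot z_j}$ satisfies $|\Phi(\theta)|\ge1/2$ for $|\theta|\le d^{-1/2}$.
Hence, for large $n$,
\[
\Cov(\bar r,\bar y)=\Cov(\bar r,\bar u)+\Var\bar r
=-\int\Bigl(1-\cos\frac{h\theta_1}4\Bigr)|\Phi(\theta)|^2S(\theta)d\theta+O\Bigl(\frac{h^2}n+h^4\Bigr)\le-ch^2,
\]
where $h^2/n$ accounts for the unpaired input.
The centered Gaussian variable $\E[\bar r\mid\bm y]$ has this same covariance with $\bar y$, and $\Var\bar y\le C$.
Its expected absolute value is therefore at least $ch^2$, so $\cM\ge ch^2-C\delta/\sqrt n$.
Adding this to $\cM\ge ch\ell^{\nu-1}$ gives $\cM\ge c\delta$ for large $n$, which completes (ii).

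\end{document}
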